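# Learning n-ary Node Selecting Tree Transducers from Optimally Few Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lemay, Niehren and Gilleron showed how to learn polynomially bounded n-ary queries, represented by deterministic node selecting tree transducers (n-NSTTs), from polynomially many completely annotated examples. We determine how many examples are needed. For targets with $s$ states and $m$ rules, we give a polynomial time learner that needs $(\frac12+o(1))\,m\log_2 s$ examples as $s$ and $m/s$ grow. No learner achieves a smaller constant, whatever its running time, and the earlier algorithm needs quadratically many examples. Our learner requires only one labeled tuple per example and no bound on the number of answers. A second learner works from documents of an unknown schema.

## 1 Introduction

An n-ary query maps every tree to a set of n-tuples of its nodes. When such a query is inferred from examples, as in Web information extraction, somebody has to annotate the examples. In this paper we ask how little annotation is enough.

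We work in the model of identification from polynomial time and data [8,10]. Every target has a *characteristic sample*, and the learner must find the target from every correct sample that contains this one. Queries are represented by deterministic n-NSTTs [14], which capture the queries definable in monadic second-order logic. We write $s$ for the number of states of the target and $m$ for its number of rules. Logarithms are to base 2. Besides polynomial time, three properties are desirable.

**Few examples.** Characteristic samples contain few trees.

**Light annotation.** Few tuples have to be labeled in each tree.

**Valid documents.** The examples can be taken from the documents to which the query will be applied.

For $n=0$, queries are tree languages, and the RPNI algorithm applies [18]. Its usual characteristic sample separates every rule from every wrong target state, and so has $O(ms)$ examples. For $n=1$, RPNI was adapted to completely annotated examples in [5]. Schemas have been used to guide such learners, provided that they are given as input [17].

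For arbitrary $n$, the main theorem of Lemay, Niehren and Gilleron [14, Theorem 2] states that polynomially bounded queries are identifiable from polynomial time and completely annotated data. Their characteristic samples are inherited from RPNI, and we know of no better bound than $O(ms)$ for an efficient learner of these automata. If efficiency is ignored, the halving strategy of Barzdin and Freivalds [3] gives samples whose cardinality is logarithmic in the number of candidates; see [7, Section 8] for a recent use. This is $O(m\log s)$ for a fixed alphabet and arity, but the strategy votes over exponentially many automata.

We prove the following.

- A polynomial time learner needs at most $(m+s)(\log s+2)$ examples, and at most $(\frac12+o(1))\,m\log s$ when $s$ and $m/s$ tend to infinity. One labeled tuple per example suffices, and the query need not be polynomially bounded (Theorem 1).
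- The constant $\frac12$ is optimal, even with complete annotation and unlimited time (Theorem 3). The algorithm of [14] needs $\Omega((m+s)^2)$ examples on some targets (Proposition 3).
- A second learner needs only documents from an unknown domain, for instance those on which the query has an answer, and at most $s$ negative tuples. Its output is correct on that domain (Theorem 2).

The first learner classifies trees by the discrimination trees of Kearns and Vazirani [11]. Kirkpatrick, Simon and Zilles [12] showed that two bits can be taught with one example, and we use their degree argument for the lower bound. Our main tool extends their two-bit scheme to bits whose two values have different costs. Biased guessing is known from hat puzzles [1], but we also need it to remain decodable when an adversary adds examples. We achieve this by repeating trials until a decisive one occurs, in the manner of von Neumann's coin procedure [16].

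## 2 N-ary Queries and Their Automata

We recall n-NSTTs on binary trees and fix canonical trees and contexts for their states. Unranked trees are treated in Section 8.

A tree over a finite alphabet is a letter $a$ or a term $a(t_1,t_2)$. Its size is its number of nodes. A *context* $c$ is a tree with one leaf replaced by a hole $\square$, and $c[z]$ is the result of putting $z$ into the hole. The *depth* of $c$ is the number of proper ancestors of the hole.

Let $x$ be a tree over $\Sigma\times\{0,1\}^n$. Its *carrier* is its projection to $\Sigma$, and its *type* is the sum of its bit vectors. A *tuple tree* is a tree of type $1^n$. It encodes one n-tuple of nodes of its carrier.

A tree automaton has states, final states, and rules $a\to p$ and $a(p_1,p_2)\to p$. Its size is the number of states plus the number of rules. It is *deterministic* if no two rules have the same left side, and *trimmed* if every state occurs in a successful run.

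**Definition 1** ([14]). An *n-NSTT* is a tree automaton $A$ over $\Sigma\times\{0,1\}^n$ that accepts only tuple trees. Its query $q_A$ maps $t$ to the set of tuples encoded by the trees of $L(A)$ with carrier $t$.

By the Myhill–Nerode theorem, a deterministic $A$ has a unique *minimal* trimmed deterministic equivalent. It is computable in polynomial time and has no more states or rules than $A$. In a trimmed n-NSTT, trees that reach the same state have the same type, since one context makes all of them accepted.

As in [15], trees may be given as DAGs, with equal subtrees shared. Nodes are given by their addresses. All our time bounds hold for this input format, and hence also for uncompressed trees.

We order trees by size, then by root label, then by left subtree, then by right subtree. Replacing a subtree by a smaller one makes a tree smaller. Two DAGs can be compared in polynomial time: once equal subtrees are identified, the comparison follows a single path. We order contexts by depth first, and then as trees.

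**Lemma 1.** *In any tree automaton, let $u_p$ be the least tree that reaches the state $p$, if there is one. Every subtree of $u_p$ is some $u_{p'}$, and all $u_p$ can be computed in polynomial time.*

*Proof.* In a run on $u_p$ that ends in $p$, a subtree evaluated to $p'$ can be replaced by $u_{p'}$. By minimality it equals $u_{p'}$. We can therefore settle the states in increasing order of their trees, as in [13]. Among the rules whose argument states are settled and whose target is not, we take one that gives the least tree. ∎

A context *separates* two states, or two trees, if it leads to acceptance from exactly one of them.

**Lemma 2.** *Let $A$ be minimal with $s\ge1$ states, and complete it by a rejecting sink. The least context that separates two distinct states, the sink included, has depth at most $s-1$. Every subtree hanging off the path to its hole is some $u_p$. It can be computed in polynomial time.*

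*Proof.* Let $p\equiv_j p'$ if no context of depth at most $j$ separates $p$ and $p'$. The relation $\equiv_0$ has two classes, and the sequence is constant as soon as $\equiv_j$ equals $\equiv_{j+1}$. There are $s+1$ pairwise separable states, so $\equiv_{s-1}$ is equality.

A subtree hanging off the path does not reach the sink, since one of the two states leads to acceptance. So it reaches some $p$, and by minimality it is $u_p$.

To find the context, compute for each depth $j<s$ the least context of depth $j$ that maps the given pair to each pair other than (sink, sink). It has the form $a(c,u_p)$ or $a(u_p,c)$, where $c$ is such a context of depth $j-1$ and $a$ occurs in a rule. ∎

The *thickness* $\tau$ of a query is the largest size of a tree $u_p$ of its minimal automaton.

## 3 Recovering Bits from Wrong Guesses

We show how a teacher can convey bits by revealing only some of them, even if an adversary reveals others. Each bit is guessed from the other bits, and the teacher reveals the bits whose guess is wrong. A *bias* controls which of the two values is cheaper.

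Fix $k\ge1$ and $R=2^k$. For $0\le j\le k$ let
$$M_j=\{-1+i\,2^{1-j}\mid 0\le i\le 2^j\}.$$
Thus $M_0=\{-1,1\}$, and $M_{j-1}$ consists of every second point of $M_j$.

A *panel of level 0* is a single position. A *panel of level* $j\ge1$ is a sequence of $R$ pairs of panels of level $j-1$, all disjoint. Let $x$ assign a bit $\pm1$ to every position of a panel of level $j$, and let $\mu\in M_j$ be a bias. We define an *outcome* $o(x)=\pm1$, a set $I(x)$ of *read* positions, and a *guess* for each read position.

- At level 0, the position is read, the outcome is its bit, and the guess is $\mu$.
- At level $j\ge1$, the pairs are *visited* in order, up to and including the first pair whose two outcomes are equal. Their common value is the outcome. If there is no such pair, all $R$ pairs are visited, the panel *stalls*, and the outcome is $+1$. The read positions are those read in the visited pairs.

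The two panels of a visited pair with outcomes $o_1,o_2$ make their guesses with the biases
$$(\mu_1,\mu_2)=\begin{cases}(\mu,\mu)&\text{if }\mu\in M_{j-1},\\ (\mu+2^{1-j}o_2,\ \mu-2^{1-j}o_1)&\text{otherwise.}\end{cases}\tag{1}$$
Neither $o(x)$ nor $I(x)$ depends on $\mu$. Let $E_\mu(x)$ be the set of read positions whose guess is wrong.

**Lemma 3.** *Suppose that $x$ and $y$ agree on $E_\mu(x)\cup E_\nu(y)$.*

*(a) If $\mu\ge\nu$, then $o(x)\ge o(y)$.*

*(b) If $\mu=\nu$, then $I(x)=I(y)$, and $x$ and $y$ agree on this set.*

*Proof.* We use induction on the level. At level 0, if the two bits differ, then both guesses are right, so the bits are $\mu$ and $\nu$. Both claims follow.

Let $j\ge1$ and $\mu\ge\nu$. Consider a pair visited under both $x$ and $y$, with biases $\mu_1,\mu_2$ and $\nu_1,\nu_2$. The induction hypothesis applies to its two panels. We claim that $\mu_i\ge\nu_i$ for $i=1,2$, with equality if $\mu=\nu$.

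If $\mu>\nu$, some point of $M_{j-1}$ lies in $[\nu,\mu]$. By (1), each $\mu_i$ is at least this point and each $\nu_i$ is at most this point. If $\mu=\nu\in M_{j-1}$, the claim is immediate.

Now let $\mu=\nu\notin M_{j-1}$, and suppose that $o_1(x)<o_1(y)$. Then $\mu_1<\nu_1$ by (a), so $o_2(x)<o_2(y)$ by (1). Hence $\mu_2<\nu_2$ by (a), so $o_1(x)>o_1(y)$ by (1), a contradiction. By symmetry, $o_1(x)=o_1(y)$. This gives $\mu_2=\nu_2$, then $o_2(x)=o_2(y)$, and finally $\mu_1=\nu_1$. The claim is proved.

It follows that $o_i(x)\ge o_i(y)$ in every pair visited under both vectors. Suppose that $o(x)=-1$ and $o(y)=+1$. Then $x$ stops at a pair with outcomes $(-1,-1)$. If $y$ visited this pair, it would stop there with outcome $-1$. So $y$ stops at an earlier pair, with outcomes $(+1,+1)$. But then $x$ stops there too, a contradiction. This proves (a).

If $\mu=\nu$, every pair visited under both vectors has the same biases and outcomes under both. Hence the same pairs are visited, and (b) follows by induction. ∎

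**Lemma 4.** *For a panel of level $k$,*
$$|E_\mu(x)|\le\sum_{i\in I(x)}\Big(\frac{1-\mu x_i}{2}+2^{-k}\Big).$$

*Proof.* For a panel of level $j$, let $N\ge2^j$ be the number of read positions, $T$ the sum of their bits, and $e=T-2^jo$. We first show that $|e|\le jN/R$. At level 0 we have $e=0$.

At level $j\ge1$, the outcomes of the visited subpanels sum to $2o$, unless the panel stalls, in which case they sum to 0. So $e$ is the sum of the values $e$ of these subpanels, with an extra term $-2^j$ in case of a stall. A panel that stalls has $N\ge R\,2^j$. This completes the induction.

Next let $G$ be the sum of guess times bit over the read positions. For a visited pair, $\mu_1T_1+\mu_2T_2-\mu(T_1+T_2)$ is either 0 or
$$2^{1-j}(o_2T_1-o_1T_2)=2^{1-j}(o_2e_1-o_1e_2)\ \ge\ -2^{1-j}(j-1)\frac{N_1+N_2}{R}.$$
By induction on the level,
$$G\ \ge\ \mu T-\frac NR\sum_{j\ge1}(j-1)2^{1-j}=\mu T-\frac{2N}R.$$
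The number of wrong guesses is $(N-G)/2$, which gives the bound. ∎

**Proposition 1.** *A panel of level $k$ has $Q=2^{k(k+1)}$ positions. Given $\mu$ and the restriction of $x$ to any set $V\supseteq E_\mu(x)$, one can compute $I(x)$ and the bits of $x$ on $I(x)$ in time $2^{O(Q)}$.*

*Proof.* Search for a vector $y$ that agrees with $x$ on $V$ and satisfies $E_\mu(y)\subseteq V$. One exists, namely $x$. Lemma 3(b) applies to every such $y$. ∎

## 4 Efficient Routing in Decision Trees

We now use panels to send several items through decision trees at once. This step will determine the leading term of our bound.

There are $B$ items. Each has a known binary decision tree with at most $r$ leaves. At every inner node, the item has a true *answer*, which is one of the two children. Some answers are *visible*. To *route* the items is to find the leaves to which their true answers lead.

**Proposition 2.** *There are a function $\varepsilon(B)\le\frac12$ that tends to 0 and a deterministic procedure with the following property. For every choice of true answers there is a set $W$ of at most*
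$$\big(\tfrac12+\varepsilon(B)\big)\,B\log r$$
*answers such that the procedure routes all items correctly whenever $W$ is visible. On every input it halts, possibly with failure, in time polynomial in $2^B$ and $r$. The set $W$ can be computed from the true answers within such a time bound.*

*Proof.* At each inner node, call a child with the most leaves *heavy*, breaking ties in a fixed way, and call the other child *light*. Let $\pi\ge\frac12$ be the fraction of the node's leaves that lie below the heavy child.

A *default step* follows the answer if it is visible, and goes to the heavy child otherwise. We put the answer into $W$ if it is the light child. Default steps alone cost at most $\log r$ per item, which gives the claim with $\varepsilon=\frac12$.

For a better bound, fix $k\ge1$. Call a node *balanced* if $\pi<\frac34$. Give it as bias the largest $\mu\in M_k$ with $\mu\le\log(2\pi)$. Repeat the following moves in a fixed order while one applies.

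- An item at an unbalanced inner node takes a default step.
- If at least $Q$ items are at balanced nodes with the same bias $\mu$, the first $Q$ of them form a panel. The bit $+1$ stands for the heavy child. We put the answers in $E_\mu(x)$ into $W$. The procedure applies Proposition 1 and advances the items in $I(x)$ by one step. The other items stay where they are.

Every move advances some item. When no move applies, fewer than $|M_k|\,Q\le2^{(k+1)^2}$ items are unfinished, and these finish by default steps. If $W$ is visible, then by induction every move is correct and does not depend on which other answers are visible.

We charge the cost of the moves to the steps taken. Suppose a step keeps a fraction $\varphi$ of the leaves. At an unbalanced node it costs 1 only if $\varphi\le\frac14$, so it costs at most $\frac12\log(1/\varphi)$. At a balanced node, the choice of $\mu$ and the inequality $\pi(1-\pi)\le\frac14$ give
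$$\frac{1-\mu}2\le\frac12\log\frac1\pi+2^{-k},\qquad \frac{1+\mu}2\le\frac12\log(4\pi)\le\frac12\log\frac1{1-\pi}.$$
By Lemma 4, it suffices to charge such a step $\frac12\log(1/\varphi)+2^{1-k}$.

Along the path of one item, the terms $\log(1/\varphi)$ sum to at most $\log r$. The path has at most $\log_{4/3}r\le3\log r$ balanced nodes. Therefore
$$|W|\le\Big(\frac12+6\cdot2^{-k}+\frac{2^{(k+1)^2}}B\Big)B\log r.$$
Choose the $k$ that minimizes this bound, or use default steps alone if the factor in parentheses cannot be made smaller than 1. The resulting $\varepsilon(B)$ tends to 0. Panels are used only when $Q\le B$, which gives the time bound. ∎

## 5 Learning Model and Algorithm

We extend the examples of [14] by a much weaker kind, so that the same theorem covers complete and partial annotation.

**Definition 2.** A *complete example* for a query $q$ is a pair $(t,q(t))$. A *single example* consists of a tree $t$, one n-tuple of its nodes, and a bit saying whether the tuple belongs to $q(t)$. A *sample* for $q$ is a finite set of examples of either kind.

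A sample $S$ *decides* a tuple tree if it contains the corresponding single example, or the complete example for its carrier. We write $S^+$ for the set of tuple trees decided positively.

**Definition 3.** A *learner* maps each sample to a deterministic n-NSTT consistent with it. A sample for $q_A$ is *characteristic* for $A$ if the learner returns an automaton equivalent to $A$ on every sample for $q_A$ that contains it.

**Theorem 1.** *There is a polynomial time learner, with $\Sigma$ and $n$ part of its input, that has the following property. From every deterministic n-NSTT $A$ with $s\ge1$ states and $m$ rules, one can compute in polynomial time a set $X(A)$ of tuple trees such that:*

1. *On every sample for $q_A$ that decides all trees of $X(A)$, the learner returns the minimal automaton for $L(A)$.*
2. *We have $|X(A)|\le(m+s)(\log s+2)$. Moreover, for every $\delta>0$ there is a constant $C_\delta$, depending only on $\delta$, such that*
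$$|X(A)|\le\big(\tfrac12+\delta\big)\,m\log s+C_\delta\,(m+s\log s).$$
3. *Every tree of $X(A)$ has at most $2s$ distinct subtrees and size less than $(s+1)(\tau+1)$, where $\tau$ is the thickness of $q_A$.*

The complete examples for the carriers of $X(A)$ form a characteristic sample in the model of [14]. If $|q_A(t)|\le P(\mathrm{size}(t))$ for a nondecreasing $P$, each of them lists at most $P((s+1)(\tau+1))$ tuples. The single examples for $X(A)$ form a characteristic sample too. Written with DAGs, it has polynomially many bits for every query.

The algorithm needs two operations on samples. For trees $z,w$ of the same type, let $\mathrm{sep}_S(z,w)$ be the least context $c$ such that $S$ decides $c[z]$ and $c[w]$ with different labels, if there is one.

**Lemma 5.** *The following can be done in polynomial time:*

*(a) computing $\mathrm{sep}_S(z,w)$;*

*(b) testing whether a deterministic n-NSTT $H$ is consistent with $S$ and, if not, finding the least decided tuple tree on which $H$ errs.*

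*Proof.* We obtain DAGs for $S^+$ by unsharing the paths to the selected nodes.

(a) Let $z\ne w$. One of the two trees lies in $S^+$, say $x=c[z]$, and we try every $x\in S^+$. If the type of $z$ is nonzero, then $z$ occurs at most once in $x$, on the path to a selected node. This determines $c$.

If the type is zero, then $z$ and $w$ have different carriers. The carrier of $c[w]$ is the tree $t$ of some example, and we try every such $t$. At each proper ancestor of the hole, $t$ and the carrier of $x$ differ at the child on the path to the hole and agree at the other child. So the hole lies on one path determined by $x$ and $t$, whose length is bounded by the DAG size. We test all these candidates.

(b) Test the explicitly listed tuples one by one. For a complete example with carrier $t$, the other errors are the trees of $L(H)\setminus S^+$ with carrier $t$. They are recognized by the product of $H$, an automaton for $\{t\}$, and the complement of the deterministic automaton whose states are the subtrees of $S^+$. Only letters used by $H$ matter, so the product has polynomial size. Apply Lemma 1. ∎

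The learner is shown in Figure 1. It sorts subtrees of $S^+$ into *classes*. The first member of a class is its *witness*. The classes of each type are the leaves of a *discrimination tree*, whose inner nodes carry contexts. The answer of a tree $z$ at a node with context $c$ is the label of $c[z]$, and it is visible if $S$ decides $c[z]$. The set $U$ contains at most one member of each class.

```
U := ∅; all discrimination trees are empty
loop
  Z := the unclassified subtrees of S⁺ all of whose children are in U
  while Z ≠ ∅
    r := the number of classes
    remove from Z its min(|Z|, ⌊log(r+1)⌋+1) least trees: the batch
    (a) route the batch by Proposition 2; an item whose
        discrimination tree is empty stays at the root
    (b) for each z of the batch, in increasing order
          if its discrimination tree is still empty then
            create a leaf, with witness z
          else
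            descend from the node reached in (a) to a leaf,
              reading the answers in S; let w be its witness
            if sep_S(z,w) does not exist then add z to the class of w
            else replace the leaf by a node with context sep_S(z,w),
              whose children, placed according to their answers, are
              the class of w and a new class with witness z
  if every class has a member in U then exit the loop
  add to U the least classified tree whose class has no member in U
output the automaton with
  states: the classes; [z] is the class of z
  rules:  a → [a] and a([u],[u']) → [a(u,u')], for all classified trees
  final:  the classes whose witness is in S⁺
```

**Fig. 1.** The learner of Theorem 1.

If routing fails, an answer in (b) is not visible, or the output is inconsistent with $S$, the learner instead returns the subtree automaton that accepts exactly $S^+$.

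*Proof of Theorem 1.* **Running time and consistency.** Each distinct subtree of $S^+$ is classified at most once. A batch of size $B$ satisfies $2^B\le2(r+1)$. So the running time is polynomial by Proposition 2 and Lemma 5.

The output is deterministic because each class has exactly one member in $U$. All members of a class have the same type, types add up along rules, and final classes have type $1^n$. Hence the output is an n-NSTT. The final test ensures consistency.

**The ideal run.** The bounds increase with $s$ and $m$, so we may assume that $A$ is minimal. Let $L=L(A)$. If $L$ is empty, take $X(A)=\emptyset$. Otherwise let $K$ be the set of trees obtained from the left sides of the rules by replacing each state $p$ by $u_p$. It has $m$ elements and contains every $u_p$.

The *ideal run* is the run of the algorithm in which every tuple tree is decided, so that $S^+=L$. It has two invariants.

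(i) Every classified tree lies at the leaf to which its answers lead. Two classified trees share a class if and only if they reach the same state.

Indeed, if $z$ reaches the state of an existing class, then it has the type and the answers of that class. It arrives at that leaf, and no context separates it from the witness. Otherwise $z$ is the first tree of its type or is separated from the witness that it meets, and it starts a new class.

(ii) Every member of $U$ is some $u_p$. When $Z$ is formed, it consists of the unclassified trees of $K$ with children in $U$.

The second statement follows from the first, since a tree is a subtree of a tree of $L$ exactly when it reaches a state. For the first, suppose that some state is reached by no member of $U$, and let $u$ be the least tree that reaches such a state. Then $u$ is some $u_p$, and its children are in $U$ by Lemma 1. So $u$ is classified when the inner loop ends, and it is the tree added to $U$.

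Thus the outer loop runs $s+1$ times, classifies exactly $K$, and outputs $A$ up to renaming.

**The characteristic set.** For $z\in K$, let $c_z$ be the least context with $c_z[z]\in L$. Let $X(A)$ be the union of three sets taken from the ideal run:

- $X_1$ contains $c_z[z]$ for all $z\in K$.
- $X_2$ contains $c[z]$ for every answer in the sets $W$ of the steps (a).
- $X_3$ contains, for every split with context $c$ and old witness $w$, the tree $c[w]$ and the trees $c[z]$ for all $z$ of that type in the current batch.

Let $S$ be a sample for $q_A$ that decides $X(A)$. We check by induction that the run on $S$ equals the ideal run.

The sets $Z$ agree because $X_1\subseteq S^+\subseteq L$. The steps (a) agree by Proposition 2, since $X_2$ is decided. Every inner node met in (b) was created during the current batch, so the answer there is supplied by $X_3$. If $z$ and $w$ reach the same state, $\mathrm{sep}_S(z,w)$ does not exist. Otherwise $X_3$ supplies both labels for the least of all separating contexts, so that context is chosen. Finally, a witness $w\in L$ has $c_w=\square$ and lies in $X_1$, so the final states agree. The output is $A$, which passes the consistency test. This proves item 1.

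**Counting.** We have $|X_1|\le m$. There are fewer than $s$ splits. A batch in which a split occurs starts with $r<s$, so it has at most $\log s+1$ elements. Hence $|X_3|\le s(\log s+2)$. The batches partition $K$, so $|X_2|\le m\log s$. Adding these gives the first bound of item 2.

For the second bound, choose $B_0$ such that $\varepsilon(B)\le\delta$ for all $B\ge B_0$. There are three kinds of batches.

- A batch with $B\ge B_0$ contributes at most $(\frac12+\delta)\log s$ per element to $X_2$.
- A batch with $B=\lfloor\log(r+1)\rfloor+1<B_0$ has $r<2^{B_0}$, and contributes at most $B_0$ per element.
- Any other batch has $B<B_0$ and exhausts $Z$. There are at most $s+1$ of these, and each contributes at most $B_0\log s$.

So $|X_2|\le(\frac12+\delta)\,m\log s+B_0m+B_0(s+1)\log s$. Since $s\le m$, item 2 follows.

**Sizes.** Every tree of $X(A)$ is $c[z]$ with $z\in K$ and $c$ as in Lemma 2. Its subtrees are $z$, at most $s$ trees $u_p$, and at most $s-1$ trees rooted on the path to the hole. Its size is at most $(s-1)(\tau+1)+2\tau+1$. This proves item 3. By Lemmas 1 and 2 and Proposition 2, the ideal run and $X(A)$ can be computed from $A$ in polynomial time. ∎

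## 6 Learning from Valid Documents

The characteristic samples of Theorem 1, like those of [14], may contain trees that are not documents of the intended kind. We now avoid such trees, at the price of more examples. The learner is not told which documents are valid.

**Theorem 2.** *There is a polynomial time learner with the following property. Let $A$ be a deterministic n-NSTT with $s$ states and $m$ rules, and let $D$ be a set of trees that contains every $t$ with $q_A(t)\ne\emptyset$. Then there is a finite set $Y$ of tuple trees with carriers in $D$ such that:*

1. *On every sample for $q_A$ that has carriers in $D$ and decides $Y$, the output agrees with $q_A$ on all of $D$.*
2. *At most $s$ trees of $Y$ lie outside $L(A)$.*
3. *If a tree automaton with $d$ states recognizes $D$, then $|Y|=O(ms+ds^3)$, and each tree of $Y$ has $O(ds^2)$ distinct subtrees. If $D$ contains all trees, then $|Y|=O(ms)$.*

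One may take for $D$ the set of trees on which the query has an answer, with $d=s$. For an arbitrary query and a schema defined by a deterministic automaton, apply the theorem to the product of the two automata, with $D$ the set of valid documents.

The proof simulates a query learner on a sample, an idea of Goldman and Mathias [9]. The query learner is Angluin's [2], with rules taken from positive examples as in [4] and the binary search of Rivest and Schapire [19]. We answer a membership query by "no" whenever the tree is absent from $S^+$, so that queries outside $D$ need no example.

*Proof.* Call a tree *present* if it is in $S^+$. The learner keeps a set $U$ of trees, initially empty, and a set $C$ of contexts, initially $\{\square\}$. The *row* of a tree $z$ consists of its type and the set of $c\in C$ for which $c[z]$ is present. Let $K(U)$ be the set of subtrees of $S^+$ all of whose children are in $U$. Repeat the following steps.

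1. While some $z\in K(U)$ has a row that no member of $U$ has, add the least such $z$ to $U$.
2. Build $H$ with state set $U$. Each $z\in K(U)$, read as a left side, gives a rule leading to the member of $U$ with the same row. The present members of $U$ are final. As before, $H$ is a deterministic n-NSTT.
3. If $H$ is consistent with $S$, return it. Otherwise take the least decided tuple tree $x$ on which $H$ errs, and add a context to $C$ as follows.

Number the nodes of $x$ from 1 to $N$ in postorder. Obtain $x_i$ from $x$ by replacing each maximal subtree within the first $i$ nodes by its state in $H$. If it reaches no state, use a new symbol $\bot$. Then $x_0=x$, and $x_N$ is present exactly when $H$ accepts $x$. So exactly one of $x_0,x_N$ is present. Binary search finds an $i$ such that exactly one of $x_{i-1},x_i$ is present.

Write $x_{i-1}=c[z]$, with the hole at node $i$. If $x_i=c[\bot]$, then $z$ is not a subtree of $S^+$, and neither tree is present. Hence $z\in K(U)$ and $x_i=c[u]$, where $u\in U$ has the row of $z$. Add $c$ to $C$. Now $z$ has a new row, so $U$ grows in the next round.

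The set $U$ consists of subtrees of $S^+$, so there are polynomially many rounds. The search tests $O(\log N)$ trees. Each consists of one path of $x$, with subtrees of $x$, members of $U$ or $\bot$ attached, and is computable from the DAG of $x$. With Lemma 5(b), the running time is polynomial.

Let $L=L(A)$; if it is empty, take $Y=\emptyset$. Consider the ideal run in which all tuple trees with carriers in $D$ are decided. The assumption on $D$ gives $S^+=L$. Distinct members of $U$ reach distinct states of $A$. Hence $|U|\le s$ and $|K(U)|\le m$, there are fewer than $s$ counterexamples $x$, and $|C|\le s$. The last hypothesis is correct on $D$.

Let $Y$ consist of the counterexamples, the trees of $L$ whose presence is tested, and the trees $c_z[z]$ for $z\in K(U)$. Here $c_z$ is again the least context with $c_z[z]\in L$. Only counterexamples can lie outside $L$, which proves item 2.

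On a sample as in item 1, all presence tests and all sets $K(U)$ are as in the ideal run, because $Y\cap L\subseteq S^+\subseteq L$. The counterexamples are the same, because $Y$ contains the least error with carrier in $D$. So the two runs coincide, which proves item 1.

The errors of $H$ on $D$ are recognized by a product automaton with $e\le d(s+1)^2$ states. By Lemma 1, each counterexample has at most $e$ distinct subtrees, and hence size less than $2^e$. So the searches test $O(se)$ trees, the rows involve at most $ms$ trees, and every tree of $Y$ has $O(ds^2)$ distinct subtrees.

If $D$ contains all trees, we use a theorem of Seidl [20] (see also [15]). Two inequivalent weighted tree automata over a field, with $e$ states in total, differ on a tree with at most $e$ distinct subtrees. Deterministic automata are a special case, with weights 0 and 1. So each counterexample has size less than $2^{2s}$, and the searches test $O(s^2)$ trees in all. Taking $A$ minimal, so that $s\le m$, we get $|Y|=O(ms)$. ∎

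## 7 Lower Bounds

We show that the number of examples in Theorem 1 cannot be improved. Throughout, $n\ge0$ is arbitrary and $\Sigma$ contains two letters $a,b$. In tuple trees, a plain letter carries the vector $0^n$, and $\bar b$ stands for $(b,1^n)$.

**Theorem 3.** *Consider any learner, with unlimited time, that has a characteristic sample for every deterministic n-NSTT with at most $s$ states and $m$ rules. The examples may be complete. Let $N$ be the largest number of examples in these samples.*

1. *If $s\ge64$ and $s\le m\le|\Sigma|s^2/2$, then $N\ge\frac12(m-0.91s)(\log s-5)$.*
2. *If $m\le|\Sigma|s^2$, and $s$ and $m/s$ tend to infinity, then $N\ge(\frac12-o(1))\,m\log s$.*

With Theorem 1, the optimum is $\Theta(m\log s)$ in the first range and $(\frac12+o(1))\,m\log s$ in the second.

*Proof.* For words over $\{a,b\}$, let $\langle\epsilon\rangle=a$ and $\langle v\sigma\rangle=\sigma(\langle v\rangle,b)$. Take the first $h$ words in length-lexicographic order. Choose $\ell\le|\Sigma|h^2$ distinct trees $z_1,\dots,z_\ell$ of the form $\sigma(\langle v\rangle,\langle v'\rangle)$, with $\sigma\in\Sigma$ and $v,v'$ among these words. Let $c_1=\bar b(\square,b)$ and $c_{j+1}=c_j[a(\square,b)]$.

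The trees $c_j[z_i]$ have distinct carriers. Indeed, the root of $z_i$ is the first node on the leftmost branch whose right subtree is not the leaf $b$.

Let $\mathcal F$ be a family of sets of positive integers that has $g$ nonempty members and is closed under the shift $J\mapsto J'=\{j\ge1\mid j+1\in J\}$. For $J_1,\dots,J_\ell\in\mathcal F$, consider the language
$$\{c_j[z_i]\mid 1\le i\le\ell,\ j\in J_i\}.\tag{2}$$
It is recognized by a deterministic n-NSTT with a state $p_v$ for each of the $h$ words, a state $p_\circ$, the nonempty members of $\mathcal F$, and a final state $f$. Its rules are the following, whenever the target is a state:

- $a\to p_\epsilon$, $\ b\to p_\circ$, and $\sigma(p_v,p_\circ)\to p_{v\sigma}$;
- $\sigma(p_v,p_{v'})\to J_i$, for $z_i=\sigma(\langle v\rangle,\langle v'\rangle)$;
- $a(J,p_\circ)\to J'$, and $\bar b(J,p_\circ)\to f$ if $1\in J$.

It has $h+g+2$ states and at most $h+1+2g+\ell$ rules.

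Take for $\mathcal F$ all subsets of $\{1,\dots,d\}$, so that $g=2^d-1$. The languages (2) are then the vertices of a cube of dimension $\ell d$, and adjacent queries differ on exactly one carrier. This carrier occurs in one of their two characteristic samples. Otherwise the union of these samples would be a sample for both queries, and the learner would have to return both. Different edges at a vertex have different carriers. So, as in [12], the samples have at least $\ell d/2$ examples on average.

For item 1, take $h=\lceil3s/4\rceil$, $d=\lfloor\log s\rfloor-4$ and $\ell=m-h-1-2g$. Then $g\le s/16$, there are at most $s$ states, and $m-0.91s\le\ell\le|\Sigma|h^2$.

For item 2, take $d=\lfloor\log(s/\log s)\rfloor$, $h=s-2^d-1$ and $\ell=\min(|\Sigma|h^2,\,m-3s)$. Then $d=(1-o(1))\log s$ and $\ell=(1-o(1))\,m$. ∎

The gain over [14] cannot be obtained by a better analysis of state merging.

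**Proposition 3.** *There are arbitrarily large deterministic n-NSTTs $A$, with at most one answer per tree, for which every characteristic sample of the algorithm of [14] has $\Omega(\mathrm{size}(A)^2)$ examples. This holds for every order of merges.*

*Proof.* That algorithm outputs a trimmed deterministic quotient of an automaton for $S^+$. Merging two of its states of equal type, and then restoring determinism, makes it inconsistent with $S$. Indeed, the merge of the least members of the two blocks was tried and refused, and later merges only enlarge the language.

Take $L=\{\bar b(x,x)\mid x=\langle v\rangle,\ |v|=d\}$, which has a deterministic automaton of size $O(2^d)$. Consider any trimmed deterministic automaton for $L$, and let $p_x$ be the state of such a tree $x$. In $L$, the tree $x$ occurs only as a child of the root of $\bar b(x,x)$. So only $x$ reaches $p_x$, and the only left side containing $p_x$ is $\bar b(p_x,p_x)$. Final states occur in no left side, since all trees of $L$ have the same size.

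Merging $p_x$ and $p_y$ therefore adds only $\bar b(x,y)$ and $\bar b(y,x)$ to the language. The sample must contain the carrier of one of these trees for each of the $\binom{2^d}2$ pairs. ∎

The cardinality measure of [14] counts the tuples listed in the examples. In that measure, our dependence on the thickness is unavoidable. For the same reason, Theorem 2 of [14] has to be read with examples counted, or with the thickness as a further parameter.

**Proposition 4.** *There are deterministic 1-NSTTs $A_h$ of size $O(h)$, with $|q_{A_h}(t)|\le\mathrm{size}(t)$, such that every learner that identifies them and the empty query from complete examples needs at least $2^h$ tuples for $A_h$, for all large $h$.*

*Proof.* Let $t_h$ be the complete binary tree of height $h$ with all labels $a$. Let $A_h$ select the leaves of $t_h$, and nothing in any other tree. Its states record the height and the type of a complete subtree.

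For large $h$, the characteristic sample of the empty query does not contain $t_h$. If that of $A_h$ did not contain it either, their union would be a sample for both queries. So the sample of $A_h$ lists all $2^h$ leaves. ∎

## 8 n-NSTTs for Unranked Trees

As in [14], we handle unranked trees by stepwise tree automata [6]. These are ordinary tree automata on a binary encoding. The leaves of the encoding are the nodes of the unranked tree, and its inner nodes carry one unmarked symbol @. Every binary tree of this form is an encoding.

Both learners take their rules from subtrees of positive examples, so their hypotheses accept only encodings. The trees of $X(A)$ are composed of a context and a subtree of accepted trees. The trees of $Y$ are accepted by the target or by a hypothesis. So all these trees are encodings, and Theorems 1 and 2 hold for deterministic stepwise n-NSTTs, with sizes measured on the encodings.

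## Future Work

When $m=O(s)$, we have determined the order of the optimal number of examples but not its constant. Our term $o(1)$ decreases slowly, so default steps alone, which already give the bound $(m+s)(\log s+2)$, are the natural first choice for an implementation. It remains open whether a polynomial time learner can reach $O(m\log s)$ examples when the domain is unknown.

## References

1. G. Aggarwal, A. Fiat, A. Goldberg, J. Hartline, N. Immorlica, and M. Sudan. Derandomization of auctions. In *STOC*, 2005.
2. D. Angluin. Learning regular sets from queries and counterexamples. *Information and Computation*, 75:87–106, 1987.
3. J. Barzdin and R. Freivalds. On the prediction of general recursive functions. *Soviet Mathematics Doklady*, 13:1224–1228, 1972.
4. J. Besombes and J.-Y. Marion. Learning tree languages from positive examples and membership queries. *Theoretical Computer Science*, 382:183–197, 2007.
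5. J. Carme, A. Lemay, and J. Niehren. Learning node selecting tree transducer from completely annotated examples. In *ICGI*, vol. 3264 of *LNAI*, p. 91–102, 2004.
6. J. Carme, J. Niehren, and M. Tommasi. Querying unranked trees with stepwise tree automata. In *RTA*, vol. 3091 of *LNCS*, p. 105–118, 2004.
7. B. ten Cate, D. Fisman, R. Ohayon, and P. Sestic. Characterizing LTL formulas by examples. In *MFCS*, 2026. Full version: arXiv:2604.22097.
8. E. M. Gold. Complexity of automaton identification from given data. *Information and Control*, 37:302–320, 1978.
9. S. Goldman and H. D. Mathias. Teaching a smarter learner. *Journal of Computer and System Sciences*, 52:255–267, 1996.
10. C. de la Higuera. Characteristic sets for polynomial grammatical inference. *Machine Learning*, 27, 1997.
11. M. Kearns and U. Vazirani. *An Introduction to Computational Learning Theory*. MIT Press, 1994.
12. D. Kirkpatrick, H. U. Simon, and S. Zilles. Optimal collusion-free teaching. In *ALT*, 2019. Full version: arXiv:1903.04012.
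13. D. E. Knuth. A generalization of Dijkstra's algorithm. *Information Processing Letters*, 6:1–5, 1977.
14. A. Lemay, J. Niehren, and R. Gilleron. Learning n-ary node selecting tree transducers from completely annotated examples. In *ICGI*, vol. 4201 of *LNAI*, p. 253–267, 2006.
15. I. Marušić and J. Worrell. Complexity of equivalence and learning for multiplicity tree automata. *Journal of Machine Learning Research*, 16, 2015.
16. J. von Neumann. Various techniques used in connection with random digits. *National Bureau of Standards Applied Mathematics Series*, 12:36–38, 1951.
17. J. Niehren, J. Champavère, A. Lemay, and R. Gilleron. Query induction with schema-guided pruning strategies. *Journal of Machine Learning Research*, 14, 2013.
18. J. Oncina and P. García. Inference of recognizable tree sets. Technical report DSIC-II/47/93, 1993.
19. R. Rivest and R. Schapire. Inference of finite automata using homing sequences. *Information and Computation*, 103:299–347, 1993.
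20. H. Seidl. Deciding equivalence of finite tree automata. *SIAM Journal on Computing*, 19:424–437, 1990.
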